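# A Tight Robustness Criterion for Poisoning Attacks on I.I.D. Data using a Single-Example Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing defends against data poisoning by training on a noised bag of $k$ out of $n$ examples. For fixed noise level, perturbation size and vote confidence, the certificates of Rose and Oprea (2026) cover a poisoned fraction $O(1/k)$. We determine how far this can be improved when the clean data are i.i.d. and the base learner is arbitrary but fixed in advance. The adversary still sees the whole training set.

Let $h(R)$ be the largest Hellinger distance by which corrupting mass $R$ of the data distribution can move the law of *one* noised example. For bags of size $k=o(n)$ drawn without replacement, we prove that the effect of $m$ corruptions vanishes uniformly over learners if and only if $k\,h^2(m/n)\to0$. This holds for every data distribution, per-example noise and per-example threat model. A finite-sample certificate holds for all $k\le n/22$.

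For bounded perturbations, Gaussian noise of variance $\sigma^2$, and finite mixtures with component log-Sobolev constant $\varsigma^2$, the tolerated fraction is at least $k^{-(1+r)/2-o(1)}$ in every dimension, where $r=\varsigma^2/(\varsigma^2+\sigma^2)$. This exponent is exact on Gaussian data, where uniform noise remains at order $1/k$.

## 1 Introduction

A poisoning adversary edits training examples in order to change the predictions of the learned model. Randomized smoothing limits this influence by averaging the learner over random versions of the training set. Rose and Oprea (2026) give a general framework for doing so. They subsample the data, noise each retained example, and certify predictions from $f$-divergence bounds.

Their analysis pairs mixture components by subsample, so it charges for every corrupted example that enters the bag. At fixed parameters, the certificate therefore fails once the expected number $mk/n$ of such examples is large. On high-dimensional Gaussian data, computing the divergences exactly does not remove this barrier (Proposition 5.2). However, the learner that exhibits the barrier has the clean training set built into it. A learner chosen before the data are drawn has no such knowledge.

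We therefore ask, *how much poisoning do subsampling and noising withstand when the base learner is fixed before the data are sampled?* The difficulty is that the adversary does know the sample. It can select unusual examples, coordinate their perturbations, and use some examples to carry information about others. We show that, after subsampling at a constant rate, these strategies obey the same Hellinger bound as independent corruption of each example, up to constants.

**Contributions.** We prove a certificate, valid with high probability over i.i.d. training data, that depends on the data distribution, noise and threat model only through $h$ (Theorem 4.2). It extends to backdoor triggers (Corollary 4.3). A converse shows that its condition cannot be weakened for general learners (Theorem 4.4 and Corollary 4.5). We then evaluate $h$ for the continuous noises used by Rose and Oprea (Theorem 5.1). They ask how subsampling trades off against noise, and which noises are best. In our setting, the Gaussian noise level sets the *exponent* of the bag size. On Gaussian data under $\ell_2$ attacks, no i.i.d. coordinate noise of equal variance has a better dimension-free exponent.

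## 2 Background and related work

**Smoothing against poisoning.** Certificates for bagging (Jia et al., 2021), bagging with flipping noise (Zhang et al., 2022) and Gaussian noise (Weber et al., 2023) follow the testing approach of Cohen et al. (2019). Rose and Oprea (2026) unify them using the framework of Dvijotham et al. (2020), and Saxena et al. (2026) compose mechanisms through privacy profiles. These guarantees hold at every dataset for all learners simultaneously. Ours needs a distributional assumption and, in exchange, can be polynomially larger.

**Adaptive and oblivious adversaries.** The closest general result is due to Blanc and Valiant (2025), following Blanc et al. (2022). They show that subsampling makes sample-adaptive adversaries equivalent to oblivious ones when $n$ is of order $k^4\log^2 D$. Here $D$ counts the possible corruptions of one example, and it is infinite for $\ell_p$ balls. They also show that full equivalence requires polynomial overhead and a dependence on $D$; see also Canonne et al. (2023). Certification needs only the distance to the *clean* law. We control that distance with $n=22k$ and no dependence on $D$.

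**Tools and related phenomena.** The idea that a noised record hides among the others underlies privacy amplification by shuffling (Balle et al., 2019). Our tail bound conditions on a bad event and pays its relative entropy, as in Marton (1986). The data model in Section 5 is in the spirit of Bubeck and Sellke (2021). There, the exponent $2/(1+r)$ is the classical small-set expansion exponent (Kahn et al., 1988), which we obtain from a theorem of Kook and Vempala (2025). The matching tail test comes from sparse mixture detection (Donoho and Jin, 2004).

## 3 Problem statement and preliminaries

### 3.1 Learning setup

All spaces are standard Borel. The clean training set is $S=(z_1,\dots,z_n)\sim P^{\otimes n}$, where each $z_i$ comprises features and a label. The *noise* is any Markov kernel $\phi$ on examples, and $Q=P\phi$ is the law of one noised clean example.

The mechanism $\mathcal M(S)$ draws $k$ indices uniformly and applies $\phi$ independently to each selected example. Sampling is without replacement unless stated otherwise.

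A *base learner* is a measurable map $G$ from bags to $[0,1]$, chosen independently of $S$. It represents the probability that training on the bag yields a given label at a given test point. The smoothed vote and its mean are
$$F(S)=\mathbb E_{Y\sim\mathcal M(S)}G(Y),\qquad \theta=\mathbb E\,F(S).$$

### 3.2 Threat model

Each example $z$ has a set $B(z)\ni z$ of permitted replacements, and this relation has a Borel graph. This covers $\ell_p$ feature budgets and label corruptions. Let $\mathcal B_m(S)$ contain all $S'=(z_i')$ with $z_i'\in B(z_i)$ for every $i$ and $z_i'\ne z_i$ for at most $m$ indices.

An *attack* is a joint law of $(S,S')$ with $S'\in\mathcal B_m(S)$ almost surely. It may depend on $G$ and on all of $S$. The randomness of $\mathcal M$ is drawn afterwards.

### 3.3 Divergences

We write $H^2(\mu,\nu)=\frac12\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The distance $H$ is a metric, and $H^2$ is jointly convex and satisfies data processing. We use the standard bounds $H^2\le \mathrm{TV}\le\sqrt2H$ and $2H^2\le\mathrm{KL}$.

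## 4 Methodology

### 4.1 A single-example divergence

An *$R$-corruption* of a law $\mu$ is a pair $(Z,Z')$ with $Z\sim\mu$, $Z'\in B(Z)$ almost surely, and $\mathbb P[Z'\neq Z]\le R$. Define
$$h(R)=\sup\big\{H\big(\mathrm{law}(Z')\phi,\;Q\big):(Z,Z')\text{ is an $R$-corruption of }P\big\}.$$
Let $h_{\max}=\sup_{z,\,z'\in B(z)}H(\phi(z'),\phi(z))\le1$.

**Lemma 4.1 (Growth of $h$).** For $a\ge1$ we have $h(aR)\le2a\,h(R)$. For $0<R\le1$,
$$\tfrac14h^2(1)\,R^2\;\le\; h^2(R)\;\le\; h_{\max}^2\,R .$$

For $H^2$, the joint convexity argument of Rose and Oprea gives the bound $k\,h_{\max}^2\,m/n$. We will replace this by $k\,h^2(m/n)$, up to constants.

### 4.2 Certifying predictions

**Theorem 4.2 (Certificate).** Let $k\le n/22$ and $\delta\in(0,1)$, and fix any base learner. With probability at least $1-\delta$ over $S$, every $S'\in\mathcal B_m(S)$ satisfies
$$|F(S')-\theta|\;\le\;\tau(\delta):=\sqrt{8k\,h^2(8m/n)+\frac{22k}{n}\log\frac2\delta}.$$
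For sampling with replacement, the same holds after adding $mk^2/(2n^2)$ to $\tau(\delta)$.

With $C$ classes, apply the theorem to each class. Outside an event of probability $\delta$, a vote margin above $4\tau(\delta/C)$ at any dataset in $\mathcal B_m(S)$ implies that the prediction is constant on $\mathcal B_m(S)$. The margin can therefore be measured on the possibly poisoned data.

**Backdoor adversaries.** Suppose that the learner also receives a test point, noised independently by $\phi_{\rm te}$. Write $F(S,x)$ and $\theta(x)$ for the resulting votes. Fix a clean test point $x$, and suppose that $1+\chi^2(\phi_{\rm te}(x')\|\phi_{\rm te}(x))\le\Gamma$ for every permitted trigger $x'$. For Gaussian noise and $\ell_2$ budget $\varepsilon_{\rm te}$, one can take $\Gamma=e^{\varepsilon_{\rm te}^2/\sigma^2}$.

**Corollary 4.3 (Backdoors).** For $k\le n/22$ and every attack,
$$\mathbb E\sup_{x'}|F(S',x')-\theta(x')|^2\le\Gamma\big(8k\,h^2(8m/n)+38k/n\big).$$

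The function $\theta(\cdot)$ is an ordinary test-time smoothed classifier. When the right side tends to zero, its evasion certificate carries over to the poisoned model with vanishing loss in the votes.

### 4.3 Tightness

**Theorem 4.4 (Converse).** Let $k\le n/22$ and $0<u<k\,h^2(m/2n)$. There are a base learner and an attack such that
$$\mathbb E[F(S)-F(S')]\ge1-e^{-u}-e^{-m/6}.$$
For sampling with replacement, the same holds with $3/u$ in place of $e^{-u}$.

**Corollary 4.5 (Robustness criterion).** Consider any sequence of instances $(P,\phi,B,n,k,m)$ with $k=o(n)$. Then
$$\sup_G\ \sup_{\text{attacks}}\ \mathbb E|F(S')-F(S)|\to0\quad\Longleftrightarrow\quad k\,h^2(m/n)\to0 .$$
If $k\,h^2(m/n)\to\infty$, the supremum tends to $1$.

Some subsampling is necessary. For noiseless fair bits, $h^2(R)=O(R^2)$, yet at $k=n$ a single flip changes the parity of the bag.

### 4.4 Bounding divergences under adaptive attacks

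**Core challenges.** After an adaptive attack, the examples in a bag are dependent. Conditioning on some of them can also bias the clean law of the next one. A triangle inequality over the $k$ positions would give a squared distance of order $k^2h^2$ at best, whereas we need $kh^2$.

**A hybrid argument with erasures.** We draw a larger subsample and replace its clean entries one at a time by their poisoned, noised versions. Each replaced entry is kept with probability $\lambda$ and otherwise erased. Given the other entries, the current one is rarely a victim, because its index is uniform over many unused indices. Its conditional bias is already counted in the current distance. Erasure shrinks this bias enough to absorb the cross term, so the *squared* distances add.

For a pair $(S,S')$, draw an independent uniform permutation $\pi$ of $[n]$. Put $Z_j=z_{\pi(j)}$ and $Z_j'=z'_{\pi(j)}$, and draw $Y_j\sim\phi(Z_j')$ independently.

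**Theorem 4.6 (Adaptive tensorization).** Let $S$ have any law $L$, and let $S'\in\mathcal B_m(S)$ almost surely. Fix $c>1$ and put $\kappa=(c^2+1)/(c-1)^2$. Let $0<\lambda<1/\kappa$, and let $N$ be an integer with $k\le N\le n-k$. Then the distance
$$\mathsf H=H\big(\mathrm{law}(Y_1,\dots,Y_k,Z_{k+1},\dots,Z_{2k}),\;Q^{\otimes k}\otimes P^{\otimes k}\big)$$
satisfies
$$\mathbb P[\mathrm{Bin}(N,\lambda)\ge k]\cdot\mathsf H^2\le\frac{\lambda N}{1-\lambda\kappa}\,h^2\!\Big(\frac{c^2m}{n-N-k+1}\Big)+\frac{N+k}{2n}\,\mathrm{KL}(L\|P^{\otimes n}).$$

The extra clean entries serve to handle sampling with replacement.

Even the constant-factor loss disappears in the limit. Given $\eta>0$, take $c^2=1+\eta/2$, then $\lambda$ small, and $N=\lceil(1+\eta/2)k/\lambda\rceil$. For i.i.d. data this gives
$$\mathsf H^2\le(1+\eta)\,k\,h^2\big((1+\eta)m/n\big)$$
once $k$ and $n/k$ exceed constants that depend only on $\eta$.

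Appendix A proves Lemma 4.1 and the upper bounds. Appendix B proves Theorem 4.4 and Corollary 4.5.

## 5 Evaluation

We evaluate the criterion analytically. The proofs are in Appendix C.

### 5.1 Feature and label adversaries

**Setup.** Features lie in $\mathbb R^d$ and may be moved by at most $\varepsilon>0$ in $\ell_2$. A law $\nu$ satisfies $\mathrm{LSI}(\varsigma^2)$ if $\mathrm{Ent}_\nu(f^2)\le2\varsigma^2\int\|\nabla f\|^2d\nu$ for all locally Lipschitz $f\in L^2(\nu)$. Gaussians with covariance at most $\varsigma^2I$ are examples. We fix $\varsigma,\sigma>0$ and put $r=\varsigma^2/(\varsigma^2+\sigma^2)$. Asymptotics are for $R\to0$ with the other parameters fixed.

**Theorem 5.1 (Exponents).**

**(a)** Let $P$ be a mixture with weights at least $w>0$, in which each component has a single label and $\mathrm{LSI}(\varsigma^2)$ features. With feature noise $\mathcal N(0,\sigma^2I)$ and uncorrupted labels,
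$$h^2(R)\le R^{2/(1+r)-o(1)},$$
uniformly in $d$. The same holds with label corruptions, provided the noise replaces each label by a uniform one with a fixed probability $\gamma>0$.

**(b)** Let the features be $\mathcal N(0,\varsigma^2I_d)$, with a constant uncorrupted label and $d$ fixed. Then $h$ is as follows. The last column is the threshold given by Corollary 4.5.

| Coordinate noise | $h^2(R)$ | Tolerated fraction $m/n$ |
|---|---|---|
| Uniform | $\Theta(R)$ | order $k^{-1}$ |
| Gaussian, variance $\sigma^2$ | $R^{2/(1+r)+o(1)}$ | $k^{-(1+r)/2+o(1)}$ |
| Laplace | $R^{2+o(1)}$ | $k^{-1/2+o(1)}$ |

The first two rows hold uniformly in $d$.

**(c)** For the data in (b) and any centered i.i.d. coordinate noise of variance $\sigma^2$,
$$\liminf_{d\to\infty}h^2(R)\ge R^{2/(1+r)+o(1)}.$$

**Findings.** Joint convexity certifies a fraction $O(1/k)$ for all three noises, although their true thresholds have three different exponents. For example, Gaussian noise with $\sigma=2\varsigma$ tolerates a fraction $k^{-3/5-o(1)}$, so a typical bag may contain $k^{2/5-o(1)}$ poisons. Laplace noise has the best exponent in fixed dimension, but by (c) it loses this advantage as the dimension grows.

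The same thresholds hold for sampling with replacement when $k\le n^{2/3}$, because $m/n=o(k^{-1/2})$ then gives $mk^2/n^2\to0$.

### 5.2 Comparison with prior works

The improvement requires fixing the learner before the data are drawn.

**Proposition 5.2 (Barrier for dataset-dependent learners).** Take the Gaussian data and Gaussian noise of Theorem 5.1(b), with $k,m\le n$. Suppose $d/\log n\to\infty$ and $mk/n\to\infty$. With probability $1-o(1)$ over $S$, there are a map $G_S$ depending on $S$ and a dataset $S'\in\mathcal B_m(S)$ whose smoothed votes satisfy $F(S)=1-o(1)$ and $F(S')=o(1)$.

On these data, consider any certificate that covers all learners consistent with fixed vote bounds in $(0,1)$. It cannot exceed $O(n/k)$, even if it uses exact divergences.

## 6 Conclusion

For i.i.d. data, fixed learners and $k=o(n)$, the poisoning robustness of subsampling and noising is governed by $k\,h^2(m/n)$. For a fixed instance with $h(1)>0$, the tolerated fraction lies between the order $1/k$ of existing certificates and the order $1/\sqrt k$. Gaussian smoothing of Gaussian data attains every exponent strictly in between.

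**Limitations and open questions.** Using the certificate requires an upper bound on $h$, which we derive from assumptions on $P$. Our constants are not optimized, and we claim no numerical gain on image benchmarks. The criterion does not cover smoothing without subsampling. It is also open whether the whole hockey-stick profile of adaptive attacks has a single-example description.

## A Deferred proofs

### A.1 Proof of Lemma 4.1

Take an $aR$-corruption, and apply it only with probability $1/a$. The result is an $R$-corruption. Let $f_a$ and $f_1$ be the respective noised densities, and let $f$ be the density of $Q$. Then $f_1=f+(f_a-f)/a\le\max(f,f_a)$. Wherever $f+f_a>0$,
$$|\sqrt{f_a}-\sqrt f|=a\,|\sqrt{f_1}-\sqrt f|\,\frac{\sqrt{f_1}+\sqrt f}{\sqrt{f_a}+\sqrt f}\le2a\,|\sqrt{f_1}-\sqrt f|.$$
This proves the first claim, and $a=1/R$ gives the lower bound. For the upper bound, joint convexity gives
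$$H^2(\mathrm{law}(Z')\phi,Q)\le\mathbb E\,H^2(\phi(Z'),\phi(Z))\le Rh_{\max}^2.\qquad\square$$

### A.2 One step of the hybrid

**Lemma A.1 (Corrupting a biased example).** If $(Z,Z')$ is an $R$-corruption of an arbitrary law $\mu$, then
$$\lambda\,H^2(\mathrm{law}(Z')\phi,Q)\le H^2(\mu,P)+\frac{\lambda}{1-\lambda\kappa}\,h^2(c^2R).$$

*Proof.* Let $K(z,\cdot)$ be the conditional law of $Z'$ given $Z=z$. After modification on a $\mu$-null set, it is supported on $B(z)$ for every $z$. Let $f,g$ be densities of $\mu,P$ with respect to $\mu+P$, and put $E=\{g\le c^2f\}$.

Define $K'(z,\cdot)=K(z,\cdot)$ on $E$ and $K'(z,\cdot)=\delta_z$ elsewhere. Applied to $P$, this kernel moves mass at most $c^2R$. Hence $H(PK'\phi,Q)\le h(c^2R)$.

The function $s\mapsto(s^2+1)/(s-1)^2$ decreases on $(1,\infty)$, so $f+g\le\kappa(\sqrt g-\sqrt f)^2$ outside $E$. The joint laws of input and output therefore satisfy
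$$H^2(\mu\otimes K,P\otimes K')\le\tfrac12\int_E(\sqrt f-\sqrt g)^2+\tfrac12\int_{E^c}(f+g)\le\kappa H^2(\mu,P).$$
Data processing and the triangle inequality give
$$H(\mu K\phi,Q)\le\sqrt\kappa\,H(\mu,P)+h(c^2R).$$
Finally, Cauchy–Schwarz against the unit vector $(\sqrt{\lambda\kappa},\sqrt{1-\lambda\kappa})$ shows that $\lambda(\sqrt\kappa\,a+b)^2\le a^2+\lambda b^2/(1-\lambda\kappa)$. $\square$

### A.3 Proof of Theorem 4.6

Put $M=N+k$ and $R'=m/(n-M+1)$. Independently for each $j\le N$, let $\tilde Y_j=Y_j$ with probability $\lambda$, and let $\tilde Y_j$ be a new symbol $\bot$ otherwise. Put $\tilde Q=\lambda Q+(1-\lambda)\delta_\bot$. For $0\le j\le N$, define
$$e_j=H^2\big(\mathrm{law}(\tilde Y_1,\dots,\tilde Y_j,Z_{j+1},\dots,Z_M),\ \tilde Q^{\otimes j}\otimes P^{\otimes(M-j)}\big).$$

**Initial value.** Let $a_i=\mathbb E\,\mathrm{KL}(\mathrm{law}(z_i\mid z_{<i})\|P)$, so that $\sum_ia_i=\mathrm{KL}(L\|P^{\otimes n})$. By the chain rule and convexity, the marginal on any $T\subseteq[n]$ satisfies $\mathrm{KL}(L_T\|P^{\otimes T})\le\sum_{i\in T}a_i$. Averaging over $\pi$ and using convexity again gives
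$$e_0\le\frac{M}{2n}\mathrm{KL}(L\|P^{\otimes n}).\tag{1}$$

**Increment.** Fix $j\ge1$ and let $W=(\tilde Y_1,\dots,\tilde Y_{j-1},Z_{j+1},\dots,Z_M)$. Condition on $(S,S')$, on $W$, and on all $\pi(i)$ with $i\le M$ and $i\ne j$. Then $\pi(j)$ is uniform on the other $n-M+1$ indices, of which at most $m$ are corrupted. Consequently
$$\mathbb P[Z_j'\ne Z_j\mid W]\le R'\quad\text{almost surely}.$$
Write $\mu_w,\mu_w'$ for the laws of $Z_j,Z_j'$ given $W=w$. For almost every $w$, this conditional pair is an $R'$-corruption of $\mu_w$.

The noise and erasure at position $j$ are fresh. Thus $\tilde Y_j$ has conditional law $\lambda\mu_w'\phi+(1-\lambda)\delta_\bot$, whose squared distance from $\tilde Q$ is $\lambda H^2(\mu'_w\phi,Q)$.

In both $e_{j-1}$ and $e_j$, the coordinates other than $j$ are $W$, and their reference law is $\omega=\tilde Q^{\otimes(j-1)}\otimes P^{\otimes(M-j)}$. Let $d\alpha=\sqrt{d\,\mathrm{law}(W)\,d\omega}$. This measure has mass at most one and is absolutely continuous with respect to $\mathrm{law}(W)$. Disintegration gives
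$$1-e_{j-1}=\int\big(1-H^2(\mu_w,P)\big)\,d\alpha(w),\qquad 1-e_j=\int\big(1-\lambda H^2(\mu_w'\phi,Q)\big)\,d\alpha(w).$$
Subtracting and applying Lemma A.1, we obtain
$$e_j-e_{j-1}\le\frac{\lambda}{1-\lambda\kappa}h^2(c^2R').\tag{2}$$

**Final value.** The set $T$ of unerased positions is observable. It has the same law under both measures in $e_N$, and it is independent of $(Y_j,Z_j)_j$. Therefore
$$e_N=\mathbb E_T\,H^2\big(\mathrm{law}(Y_T,Z_{N+1},\dots,Z_M),\ Q^{\otimes T}\otimes P^{\otimes k}\big).$$
The pairs $(Y_j,Z_j)$ are exchangeable. By data processing, every term with $|T|\ge k$ is at least $\mathsf H^2$. Combining this with (1) and the sum of (2) over $j$ proves the theorem. $\square$

### A.4 Proof of Theorem 4.2

Take $c=2$, so that $\kappa=5$, and take $\lambda=1/10$ and $N=10k$. A binomial with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\mathbb P[\mathrm{Bin}(N,\lambda)\ge k]\ge1/2$. Since $11k\le n/2$, Theorem 4.6 yields
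$$\mathsf H^2\le4k\,h^2(8m/n)+\frac{11k}{n}\mathrm{KL}(L\|P^{\otimes n}).\tag{3}$$

Fix an attack, and suppose that $\mathcal E=\{F(S')>\theta+\tau(\delta)\}$ has probability at least $\delta/2$. Condition $(S,S')$ on $\mathcal E$. The new law $L$ of $S$ has density at most $2/\delta$ with respect to $P^{\otimes n}$, so its relative entropy is at most $\log(2/\delta)$.

By (3), the poisoned bag is then within total variation $\sqrt2\,\mathsf H\le\tau(\delta)$ of $Q^{\otimes k}$. Since $\theta=\int G\,dQ^{\otimes k}$, we get $\mathbb E[F(S')\mid\mathcal E]\le\theta+\tau(\delta)$. This contradicts the definition of $\mathcal E$. Applying the same argument to $1-G$ bounds the other tail.

To pass from each attack to all $S'$ simultaneously, note that the violating pairs $(S,S')$ form a Borel set. By the Jankov–von Neumann theorem, there is a universally measurable rule that selects a violating $S'$ whenever one exists. Returning $S$ otherwise makes this rule an attack.

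**Sampling with replacement.** First draw the partition of the $k$ positions according to which indices coincide. Then assign distinct uniform indices to its blocks. Fill the singleton blocks from $Y_1,\dots,Y_k$. Fill each larger block with independent noised copies of its own entry among $Z_{k+1},\dots,Z_{2k}$.

Applied to $Q^{\otimes k}\otimes P^{\otimes k}$, this procedure gives exactly the law of a clean bag. Applied to the actual variables, it can be coupled to agree with the poisoned bag unless a repeated index is corrupted. For every $(S,S')$, that event has probability at most $\binom k2m/n^2$. Adding this to the total variation bound completes the proof. $\square$

### A.5 Proof of Corollary 4.3

Each value $\tilde x$ of the noised test point defines a fixed base learner. Let $D(\tilde x)$ be its poisoned vote minus its clean mean. Integrating the tail bound of Theorem 4.2 gives
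$$\mathbb E D(\tilde x)^2\le8k\,h^2(8m/n)+22(1+\log2)k/n,$$
and $22(1+\log 2)<38$. By Cauchy–Schwarz, every permitted $x'$ satisfies
$$|F(S',x')-\theta(x')|^2\le\Gamma\,\mathbb E_{\tilde x\sim\phi_{\rm te}(x)}D(\tilde x)^2.$$
Take the supremum over $x'$ and then the expectation. $\square$

## B Tightness of certificates

For laws $Q,Q'$ with densities $f,f'$, put $\psi=(f'-f)/(f'+f)$ and $\Delta=\int(f'-f)^2/(f'+f)$, with $0/0=0$. Direct calculation gives
$$\mathbb E_{Q'}\psi-\mathbb E_Q\psi=\mathbb E_{Q'}\psi^2+\mathbb E_Q\psi^2=\Delta\ge2H^2(Q',Q).\tag{4}$$

### B.1 Proof of Theorem 4.4

Choose an $(m/2n)$-corruption whose noised law $Q'$ satisfies $kH^2(Q',Q)\ge u$, and apply it independently to every example. If more than $m$ examples change, return $S$ instead. By Chernoff's bound this happens with probability at most $e^{-m/6}$, so it suffices to analyze the untruncated attack.

Without replacement, the clean and poisoned bags have laws $Q^{\otimes k}$ and $Q'^{\otimes k}$. Their total variation distance is at least $1-(1-H^2(Q',Q))^k\ge1-e^{-u}$. Let $G$ be the indicator of an optimal test.

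With replacement, sum $\psi$ over the bag. By (4), the clean and poisoned means differ by $k\Delta$. Two positions share an index with probability $1/n$ and are otherwise independent. Hence the two variances add up to at most $k(1+k/n)\Delta$.

Let $G$ indicate that the sum lies below the midpoint of the means. By Chebyshev's inequality, its two error probabilities add up to at most $4(1+k/n)/(k\Delta)\le3/u$. $\square$

### B.2 Proof of Corollary 4.5

Suppose $kh^2(m/n)\to0$. By Lemma 4.1, $\tau(\delta)\to0$ for every fixed $\delta$. Theorem 4.2 gives $\mathbb E|F(S')-F(S)|\le2\tau(\delta)+\delta$ for all learners and attacks, so the supremum tends to zero.

Otherwise, $kh^2(m/n)\ge u_0>0$ along a subsequence. There, Lemma 4.1 gives $kh^2(m/2n)\ge u_0/16$, and also $m\ge nh^2(m/n)\ge u_0n/k\to\infty$. By Theorem 4.4, the supremum is at least $1-e^{-u_0/16}-o(1)$. If $kh^2(m/n)\to\infty$, then $u_0$ may be taken arbitrarily large. $\square$

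## C Bounding divergences

Write $T_sf(x)=\mathbb Ef(x+\sqrt s\,\xi)$ with $\xi\sim\mathcal N(0,I)$, and write $\nu_s=\nu*\mathcal N(0,sI)$. We use two known facts about a law $\nu$ satisfying $\mathrm{LSI}(v)$. First, $\nu_s$ satisfies $\mathrm{LSI}(v+s)$ (Chafaï, 2004). Second,
$$\|T_sf\|_{L^{2+s/v}(\nu)}\le\|f\|_{L^2(\nu_s)}.\tag{5}$$
This is the dual form of Theorem 1.2 of Kook and Vempala (2025), with their target exponent equal to $2$.

### C.1 Proof of Theorem 5.1(a)

**One component.** Let $\nu$ be the feature law, and take an $R$-corruption $(X,X')$ with noised law $Q'$. Define $\psi$ and $\Delta$ as in (4). Fix $t\in(0,\sigma^2)$ and set
$$q=2+\frac{\sigma^2-t}{\varsigma^2+t},\qquad g=T_{\sigma^2-t}\psi,\qquad A(x)=\big(T_t|g|^q(x)\big)^{1/q}.$$
For $\|v\|_2\le\varepsilon$, a Gaussian change of measure and Hölder's inequality give
$$|T_{\sigma^2}\psi(x+v)|=\Big|\mathbb E\,g(x+\sqrt t\,\xi)\,e^{\langle v,\xi\rangle/\sqrt t-\|v\|^2/2t}\Big|\le e^{\|v\|^2/(2t(q-1))}A(x)\le e^{\varepsilon^2/2t}A(x).$$
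Applying (5) to $\nu_t$, and then (4), we get
$$\|A\|_{L^q(\nu)}=\|g\|_{L^q(\nu_t)}\le\|\psi\|_{L^2(Q)}\le\sqrt\Delta.$$
A second use of Hölder's inequality yields
$$\Delta=\mathbb E\big[\mathbf 1_{X'\ne X}\big(T_{\sigma^2}\psi(X')-T_{\sigma^2}\psi(X)\big)\big]\le2e^{\varepsilon^2/2t}R^{1-1/q}\sqrt\Delta .$$
Therefore $h^2(R)\le2e^{\varepsilon^2/t}R^{2-2/q}$. This bound does not involve $d$, and its exponent tends to $2/(1+r)$ as $t\downarrow0$.

**Mixtures.** An $R$-corruption moves at most a fraction $R/w$ of each component. By joint convexity, the previous bound holds with $R/w$ in place of $R$.

**Labels.** Consider the label $\arg\max_j(ae_y+\sigma\xi)_j$ with $\xi\sim\mathcal N(0,I_C)$. Its incorrect values are equally likely. Its probability of equaling $y$ varies continuously from $1/C$ to $1$ as $a$ goes from $0$ to $\infty$. Some finite $a$ therefore realizes the given label noise.

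Append $ae_y$ to the features. These coordinates are constant within a component, so $\mathrm{LSI}(\varsigma^2)$ still holds. A joint feature and label corruption now has length at most $\sqrt{\varepsilon^2+2a^2}$. The feature bound and data processing finish the proof. $\square$

### C.2 Proof of Theorem 5.1(b) and (c)

Choose $b$ with $\mathbb P[X_1\ge b]=R$, so that $b^2=(2+o(1))\varsigma^2\log(1/R)$. Given $X_1\ge b$, the overshoot $X_1-b$ tends to zero in probability. Consider the corruption that adds $\varepsilon e_1$ when $X_1\ge b$.

**Uniform noise on $[-a,a]$.** Consider the event that the first noised coordinate exceeds $b+a$. On clean data it requires $X_1>b$, and it has probability $o(R)$ because the overshoot vanishes. After corruption, its probability is at least $R\min(1,\varepsilon/2a)$. Thus $h^2(R)=\Omega(R)$, and Lemma 4.1 gives the upper bound.

**Gaussian noise.** Put $y=2b/(1+r)$. On clean data, the first noised coordinate exceeds $y$ with probability $p_0=R^{4r/(1+r)^2+o(1)}$. The corruption increases this probability by at least
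$$p_1=\mathbb P\big[X_1\in[b,b+1],\ X_1+\sigma\xi_1\in(y-\varepsilon,y]\big]=R\,e^{-(y-b)^2/2\sigma^2+O(b)}=R^{(1+3r)/(1+r)^2+o(1)}.$$
Since $r<1$, we have $p_1=o(p_0)$. Data processing gives
$$2h^2(R)\ge(\sqrt{p_0+p_1}-\sqrt{p_0})^2\ge\frac{p_1^2}{4(p_0+p_1)}=R^{2/(1+r)+o(1)}.$$
Part (a) gives the matching upper bound.

**Laplace noise of scale $a$.** The noise density satisfies
$$e^{-\|x\|_1/a}\le\frac{\phi(y\mid x)}{\phi(y\mid0)}\le e^{\|x\|_1/a}.$$
Hence, for any $R$-corruption and any $q>1$, the noised densities obey
$$\frac{|f'(y)-f(y)|}{f(y)}\le\frac{2e^{\varepsilon\sqrt d/a}\,\mathbb E[\mathbf 1_{X'\neq X}e^{\|X\|_1/a}]}{\mathbb Ee^{-\|X\|_1/a}}=O(R^{1-1/q}).$$
The last step is Hölder's inequality. Since $H^2\le\chi^2$ and $q$ is arbitrary, $h^2(R)\le R^{2-o(1)}$. Shifting every example changes the mean, so $h(1)>0$, and Lemma 4.1 gives the lower bound.

**General noise.** Repeat the Gaussian construction along $d^{-1/2}(1,\dots,1)$ instead of $e_1$. The projected data remain $\mathcal N(0,\varsigma^2)$. The projected noise converges in law to $\mathcal N(0,\sigma^2)$ by the central limit theorem. For fixed $R$, both $p_0$ and $p_1$ therefore converge to their Gaussian values as $d\to\infty$, which proves (c). $\square$

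### C.3 Proof of Proposition 5.2

By the bound $\mathbb P[\chi^2_d<d/2]\le e^{-d/16}$, all pairwise feature distances are at least $\varsigma\sqrt d$, except with probability $n^2e^{-d/16}=o(1)$. Fix such an $S$, and form $S'$ by adding $\varepsilon e_1$ to its first $m$ examples.

The map $G_S$ matches each bag entry to its nearest point of $S$. Under either dataset, all matches are correct except with probability
$$kn\,\Phi\big(-(\varsigma\sqrt d/2-\varepsilon)/\sigma\big)=o(1),$$
where $\Phi$ is the standard normal distribution function. The map then averages the first coordinate of the residuals of the entries matched to the first $m$ examples. It outputs $1$ if there are no such entries or the average is below $\varepsilon/2$, and $0$ otherwise.

The number $J$ of entries drawn from these examples has mean $mk/n\to\infty$ and variance at most its mean. Thus $J\to\infty$ in probability. Given $J\ge1$, the average computed with the true matching is $\mathcal N(0,\sigma^2/J)$ under $S$ and $\mathcal N(\varepsilon,\sigma^2/J)$ under $S'$. Hence $F(S)\to1$ and $F(S')\to0$. $\square$
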